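# Laws of the iterated logarithm holding simultaneously over a class of sets

Claude

*Autonomous unpublished manuscript*

*Abstract.* For a Suslin class of sets, we determine when strong limit theorems for the empirical process hold for all members of the class off a single null set. Suppose the observations are independent and each set is normalized by its own variance. Among sets whose average variance is at least $(\log n)^{-\theta-o(1)}$, where $\theta>0$, the best distribution-free bound in the law of the iterated logarithm is $(1+\theta D)^{1/2}$, with $D$ a combinatorial dimension of the class. Kolmogorov's law holds simultaneously for every independent sequence if and only if the class has countably many traces on each countable set. Its martingale form then holds simultaneously under arbitrary dependence. The Hartman–Wintner law holds simultaneously for every iid sequence if and only if, on each countable set, the class is a countable union of Vapnik–Červonenkis classes. For a fixed iid sequence, the strong law holds simultaneously if and only if the trace on the sample almost surely has packing dimension zero.

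## 1. Introduction

Let $X_1,X_2,\dots$ be random elements of a standard Borel space $X$. Write $P_{(i)}$ for the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$; for independent observations this is the law of $X_i$. For a Borel set $C$ put

$$p_i(C):=P_{(i)}(C),\qquad S_n(C):=\sum_{i\le n}(1_C(X_i)-p_i(C)),\qquad s_n^2(C):=\sum_{i\le n}p_i(C)(1-p_i(C)).$$

Let $Lx:=\log\max(x,e)$. When $s_n(C)\to\infty$, define

$$\Lambda(C):=\limsup_n\frac{S_n(C)}{(2s_n^2(C)\,LLs_n^2(C))^{1/2}}.\tag{1.1}$$

For each fixed $C$, the law of the iterated logarithm (LIL) gives $\Lambda(C)=1$ a.s. on $[s_n(C)\to\infty]$. The independent case is Kolmogorov's; for the general case see Freedman (1975). We say that a statement holds *simultaneously* over a class $\mathscr C$ if, off one null set, it holds for every $C\in\mathscr C$. It is then valid for a set chosen after the whole sequence has been seen. Which classes have this property, and how far can $\Lambda(C)$ be from 1 in the others?

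Uniform limit theorems give a partial answer. Kuelbs and Dudley (1980) proved the uniform LIL for Vapnik–Červonenkis (VC) classes and iid data. For independent data, Alexander (1984, Theorem 2.13) proved its upper half with the *largest* variance $n\alpha_n:=\sup_{\mathscr C}s_n^2(C)$ as normalization, assuming

$$L(1/\alpha_n)=o(LLn).\tag{1.2}$$

He noted that the lim sup can be infinite if $LLn$ in (1.2) is replaced by any sequence of larger order. This leaves open the range $L(1/\alpha_n)\asymp LLn$, and the behavior of each set on its own scale.

We settle these questions for the simultaneous law. The VC condition turns out to be neither necessary nor sufficient. For half-lines there are independent sequences for which some set has $\Lambda(C)>1$, and others for which some set has $\Lambda(C)<1$. The algebraic subsets of $\mathbb R^q$ shatter every finite set, yet they obey the LIL simultaneously for every random sequence. The deciding condition is an infinite version of the VC condition: the class must cut fewer than $2^{\aleph_0}$ subsets from every countable set.

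Exceptional parameters have been studied for particular processes. Examples are the Brownian sheet (Zimmerman, 1972), fast and slow points of Brownian motion (Orey and Taylor, 1974; Kahane, 1985), and dynamical random walks (Benjamini et al., 2003). The use of Baire category and packing dimension in such problems appears in Khoshnevisan, Peres and Xiao (2000). Uniform martingale laws of large numbers were characterized by Rakhlin, Sridharan and Tewari (2015).

Our combinatorial conditions are related to the counting of types in stability theory (Shelah, 1978) and to the countable unions of VC classes in Benedek and Itai (1994). Closest are the infinite trees that govern universal learning rates (Bousquet et al., 2021; Hanneke and Moran, 2026). I know of no earlier characterization of the classes satisfying the simultaneous laws.

## 2. Statement of results

All classes in the theorems are *Suslin*. This means that they have the form $\{f_z:z\in Z\}$, with $Z$ Polish and $(z,x)\mapsto f_z(x)$ Borel. Sets are identified with their indicators. For countable $A\subset X$, the family of traces $\mathscr C|_A:=\{C\cap A:C\in\mathscr C\}$ is an analytic subset of $\{0,1\}^A$. It is therefore countable or contains a Cantor set.

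Call $\mathscr C$ *thin* if $\mathscr C|_A$ is countable for every countable $A$. Call it *locally $\sigma$-VC* if every such $\mathscr C|_A$ is a countable union of VC classes.

A set $C$ *crosses* a pair $(x,y)$ if $1_C(x)-1_C(y)\ne0$; this difference is the sign of the crossing. Given an ordered list of $m$ pairs, the *$r$-pattern* of $C$ records the positions and signs of its first $r$ crossings, or of all of them if there are fewer. Let $N_r(m,\mathscr D)$ be the largest number of $r$-patterns that a class $\mathscr D$ has on such a list. Define

$$d(\mathscr D):=\sup_r\limsup_{m\to\infty}\frac{\log N_r(m,\mathscr D)}{\log m},$$

$$D(\mathscr C):=\sup_{A\text{ countable}}\ \inf\Big\{\sup_k d(\mathscr D_k):\ \mathscr C|_A=\bigcup_{k\ge1}\mathscr D_k\Big\}.$$

By Sauer's lemma, $d(\mathscr D)$ is at most the VC dimension of $\mathscr D$. If $\mathscr D$ is not VC then $N_r(m,\mathscr D)\ge\binom mr$, so $d(\mathscr D)=\infty$. In particular, a class with $D(\mathscr C)<\infty$ is locally $\sigma$-VC.

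When $s_n(C)\to\infty$, we measure the decay of the average variance on two scales:

$$\theta(C):=\limsup_n\frac{L(n/s_n^2(C))}{LLn},\qquad \beta(C):=\limsup_n\frac{LL(n/s_n^2(C))}{LLn}.$$

Statements about $\Lambda(C)$, $\theta(C)$ or $\beta(C)$ concern only sets with $s_n(C)\to\infty$. The condition $\theta(C)=0$ is (1.2) for the single set $C$, and $\theta(C)<\infty$ implies $\beta(C)=0$.

**THEOREM 2.1.** *Let $\mathscr C$ be a Suslin class of sets.*

(i) *If $D(\mathscr C)<\infty$ and the $X_i$ are independent, then simultaneously for all $C\in\mathscr C$ with $\theta(C)<\infty$,*

$$1\le\Lambda(C)\le(1+D(\mathscr C)\,\theta(C))^{1/2}.\tag{2.1}$$

(ii) *If $0<d<D(\mathscr C)$ and $0<\theta<\infty$, there is an independent sequence for which, a.s., some $C\in\mathscr C$ has $\theta(C)\le\theta$ and $\Lambda(C)\ge(1+d\theta)^{1/2}$.*

Thus $D(\mathscr C)$ is the exact coefficient for each individual class. The lower half of the LIL survives far beyond (1.2), and its rate of failure does not involve the dimension.

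**THEOREM 2.2.** *Let $\mathscr C$ be a Suslin class of sets.*

(i) *If $\mathscr C$ is locally $\sigma$-VC and the $X_i$ are independent, then $\Lambda(C)\ge(1-\beta(C))^{1/2}$ simultaneously for all $C\in\mathscr C$ with $\beta(C)<1$.*

(ii) *If $\mathscr C$ is not thin and $0<\beta<1$, there is an independent sequence for which, a.s., some $C\in\mathscr C$ has $\beta(C)\le\beta$ and $\Lambda(C)\le(1-\beta)^{1/2}$.*

We turn to the characterizations. For iid data with law $P$, write $\sigma^2(f):=\operatorname{var}f(X_1)$.

**THEOREM 2.3.** *For a Suslin class $\mathscr C$ of sets, the following are equivalent.*

(a) *$\mathscr C$ is locally $\sigma$-VC.*

(b) *For every independent sequence, $S_n(C)/n\to0$ simultaneously.*

(c) *For every independent sequence, $\Lambda(C)=1$ simultaneously for all $C$ with $\theta(C)=0$.*

(d) *For every iid sequence, $\limsup S_n(C)/(2nLLn)^{1/2}=\sigma(C)$ simultaneously.*

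(e) *There are positive numbers $r_n=o(n)$ such that, for every iid sequence, $S_n(C)=O(r_n)$ simultaneously.*

An *asymptotic property* is a Borel set $\mathscr L$ of sequences $(y_i,p_i)\in(\{0,1\}\times[0,1])^{\mathbb N}$ that is invariant under absolutely summable changes of $(p_i)$. It holds for $C$ if $(1_C(X_i),p_i(C))_i\in\mathscr L$. Call it a *martingale law* if $(Y_i,E(Y_i\mid\mathscr G_{i-1}))_i\in\mathscr L$ a.s. for every $0$–$1$ sequence $(Y_i)$ adapted to a filtration $(\mathscr G_i)$. The strong law, the LIL and Lévy's conditional Borel–Cantelli lemmas are examples.

**THEOREM 2.4.** *For a Suslin class $\mathscr C$ of sets, the following are equivalent.*

(a) *$\mathscr C$ is thin.*

(b) *For every random sequence, each martingale law holds simultaneously.*

(c) *For every random sequence, $S_n(C)/n\to0$ simultaneously.*

(d) *For every independent sequence, $\Lambda(C)=1$ simultaneously for all $C$ with $s_n(C)\to\infty$.*

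(e) *For every independent sequence there is a countable $\mathscr C_0\subset\mathscr C$ with the following property. Almost surely, for each $C\in\mathscr C$ there is $C'\in\mathscr C_0$ such that $\sum_iP_{(i)}(C\Delta C')<\infty$ and $X_i\in C\Delta C'$ only finitely often.*

*Moreover $D(\mathscr C)=0$ if $\mathscr C$ is thin, and $D(\mathscr C)\ge1$ otherwise.*

Some examples follow.

1. The real algebraic subsets of $\mathbb R^q$ are thin. Indeed, let $B$ be the trace on $A$ of the zero set of a polynomial of degree at most $k$. Then $B$ is determined by the span of the evaluations at its points, as functionals on polynomials of degree at most $k$. Finitely many points of $A$ generate this span.

2. Lower orthants and half-spaces in $\mathbb R^q$ each have $D=q$. They have $O(m^q)$ traces on $m$ points, so $D\le q$. For the converse take $A=\mathbb Q^q$ and parametrize by the intercepts $z\in(0,\infty)^q$ on the axes. In any countable cover, the parameters of some piece are dense in a box. Pairs of consecutive points of fine rational grids on the axes then give $\lfloor m/q\rfloor^q$ different $q$-patterns.

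3. Semialgebraic sets form a countable union of VC classes and are not thin. Closed convex sets in the plane are not locally $\sigma$-VC, since they shatter an infinite set.

4. The conditions cannot be reduced to measurable decompositions of $\mathscr C$ itself. For $z\in\prod_k\{0,1\}^k$, let $z_{-k}$ be $z$ without its $k$th block, and put $C_z:=\{(k,l,z_{-k}):z_{kl}=1\}$. Each point lies in finitely many $C_z$, so the class is thin. A parameter set of product measure $c>0$ contains, for each $k$, a fraction at least $c$ of some fiber of $z\mapsto z_{-k}$. By Sauer's lemma, it does not index a VC class.

The finite subsets of $[0,1]$ are thin, although they have both kinds of infinite tree considered by Bousquet et al. (2021). So our conditions differ from theirs.

Finally we fix the law and allow functions, writing $S_n(f):=\sum_{i\le n}(f(X_i)-Pf)$. For a uniformly bounded $T\subset\mathbb R^{\mathbb N}$ and independent random signs $\varepsilon_i$, let

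$$R_n(T):=E\sup_{t\in T}\Big|\sum_{i\le n}\varepsilon_it_i\Big|.$$

Call $T$ *$(a_n)$-negligible* if, for every $\eta>0$, it is a countable union of sets $T'$ with $\limsup R_n(T')/a_n\le\eta$.

**THEOREM 2.5.** *Let $\mathscr F$ be a Suslin class of functions with values in $[0,1]$, let the $X_i$ be iid, and put $T:=\{(f(X_i))_{i\ge1}:f\in\mathscr F\}$.*

(i) *$S_n(f)/n\to0$ simultaneously if and only if $T$ is a.s. $(n)$-negligible. For a class of sets, this holds if and only if $T\subset\{0,1\}^{\mathbb N}$ a.s. has packing dimension zero.*

(ii) *The relation $\limsup S_n(f-g)/(2nLLn)^{1/2}=\sigma(f-g)$ holds simultaneously for $f,g\in\mathscr F\cup\{0\}$ if and only if $T$ is a.s. $((2nLLn)^{1/2})$-negligible.*

Here the upper box dimension of $T$ is $\limsup n^{-1}\log_2\Delta_n(T)$, where $\Delta_n(T)$ counts initial segments of length $n$. Packing dimension is the infimum, over countable covers, of the supremum of the upper box dimensions of the pieces. In this language, the criterion of Vapnik and Červonenkis (1971) for the *uniform* strong law is that the box dimension vanish.

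## 3. Proofs

The positive results are reduced to countable sample spaces by resampling. On a countable space, exceptional sets are found by a category argument or by embedding a tree-indexed random walk.

We use standard facts about analytic sets from Kechris (1995). The event that a Borel condition fails for some member of a Suslin class is analytic, hence universally measurable. If it has positive probability, the Jankov–von Neumann theorem gives a Borel choice of a member, as a function of $(X_i)$, for which the condition fails with positive probability.

Our resampling is an infinite version of construction (2.12) of Alexander (1984). Let $m_i:=4^i$, and let $\tau_i$ be independent and uniform on $\{1,\dots,m_i\}$. For independent data, take an array $\xi$ of independent points $\xi_{ij}$ of law $P_{(i)}$, $j\le m_i$, independent of $\tau$. Realize $X_i$ as $\xi_{i\tau_i}$, and let $Q_i$ be the empirical measure of row $i$.

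For general data, use the tree in which each node of depth $i-1$ has $m_i$ children. Given the earlier generations, label the nodes of depth $i$ independently, each according to $P_{(i)}$ evaluated at the labels of its ancestors. Call the labeling $\xi$. Let $(X_i)$ be the labels along the independent branch $\tau$, and let $Q_i$ be the empirical measure of the labels of the children of $(\tau_1,\dots,\tau_{i-1})$.

**LEMMA 3.1.** *Let $\mathscr L$ be an asymptotic property. In either construction, suppose that for each fixed $\xi$ we have, $\tau$-a.s., $(1_C(X_i),Q_i(C))_i\in\mathscr L$ for all $C\in\mathscr C$. Then $\mathscr L$ holds simultaneously over $\mathscr C$.*

PROOF. Otherwise there is a Borel choice $C=C(X_1,X_2,\dots)$ for which $\mathscr L$ fails with positive probability. Given $\tau$ and the whole sequence $(X_i)$, the other $m_i-1$ points defining $Q_i$ are independent with law $P_{(i)}$. Hence

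$$E|Q_i(C)-p_i(C)|\le m_i^{-1}+m_i^{-1/2}.$$

So $\sum_i|Q_i(C)-p_i(C)|<\infty$ a.s., and $(1_C(X_i),Q_i(C))_i\notin\mathscr L$ with positive probability. By Fubini's theorem this contradicts the hypothesis. □

The next lemma is a standard kernel argument; compare Solecki (1994).

**LEMMA 3.2.** *Let $T$ be an analytic subset of a Polish space, and let certain subsets of $T$ be called small. If $T$ is not covered by countably many small sets, there are non-small $T_1,T_2,\dots\subset T$ with the following property. Whenever $O_1,O_2,\dots$ are open sets each meeting every $T_j$, the set $T\cap\bigcap_qO_q$ is nonempty.*

PROOF. Write $T=\varphi(Z)$ with $Z$ Polish and $\varphi$ continuous. Delete from $Z$ every basic open set whose image is covered by countably many small sets. The remainder $Z'$ is closed and nonempty, and no nonempty relatively open subset of $Z'$ has an image so covered. Let the $T_j$ be the images of a countable base of $Z'$. Each $\varphi^{-1}(O_q)\cap Z'$ is open and dense in $Z'$, so Baire's theorem applies. □

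We always list the $T_j$ so that each occurs infinitely often.

**LEMMA 3.3.** *Suppose $\mathscr C$ is Suslin and not thin. Consider a tree in which each node of depth $k-1$ has $b_k$ children, $1\le b_k<\infty$. There are pairs $(x_w,y_w)$, indexed by the nodes other than the root, and sets $C_z\in\mathscr C$, indexed by the infinite branches, such that*

$$1_{C_z}(x_w)-1_{C_z}(y_w)=1_{[w\text{ lies on }z]}.$$

PROOF. Take a countable $A$ and a Cantor set $H\subset\mathscr C|_A$. Starting with $H$ at the root, we construct nested nonempty relatively clopen sets $H_w$ such that $t(x_w)-t(y_w)=1_{[w=w']}$ whenever $w,w'$ have equal depth and $t\in H_{w'}$. Compactness then supplies $C_z$.

Suppose depth $k-1$ is complete. For each node $u$ of that depth fix $t_u\in H_u$. Recursively choose $t_{u,j}\in H_u$ and $a_{u,j}\in A$ so that $t_{u,j}$ agrees with $t_u$ at $a_{u,1},\dots,a_{u,j-1}$ and disagrees with it at $a_{u,j}$. This is possible because $t_u$ is a limit point of $H_u$.

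By Ramsey's theorem, we may pass to a common subsequence and renumber so that:

- $t_u(a_{u,j})$ does not depend on $j$;
- for $j\ne j'$, the value $t_{u',j'}(a_{u,j})$ depends only on $u$, $u'$ and whether $j<j'$.

Assign distinct even numbers $j(w)$ to the nodes of depth $k$. For a child $w$ of $u$, put $t_w:=t_{u,j(w)}$ and $\{x_w,y_w\}:=\{a_{u,j(w)-1},a_{u,j(w)}\}$. Then $t_w$ crosses this pair, and we order the pair to make the sign positive. If $w'\ne w$, then $j(w')$ is on the same side of $j(w)-1$ and $j(w)$, so $t_{w'}$ does not cross it. Let $H_w$ consist of the members of $H_u$ that agree with $t_w$ on all pairs of depth $k$. □

Until the end of Proposition 3.5, $\mathscr D$ is a VC class and the $X_i$ are independent with finitely supported laws. No measurability questions arise in this setting. Besides Bernstein's inequality, we use four known facts.

(F1) There is $K=K(\mathscr D)$ with the following property. For $N\ge1$ and $\delta,u>0$, with probability at least $1-16e^{-u}$,

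$$|S_n(C)-S_{n'}(C')|\le K\big[(N\delta(L(1/\delta)+u))^{1/2}+LN+u\big]$$

for all $C,C'\in\mathscr D$ and $n,n'\le N$ such that the difference has variance at most $N\delta$. This is Alexander (1984, Theorem 2.8(ii)), with Bernstein's exponent, applied to the observations $(i,X_i)$ and the functions $(1+1_{[1,n]\times C}-1_{[1,n']\times C'})/2$.

(F2) For every law $Q$ and $0<\delta<1$, the class $\mathscr D$ contains a $\delta$-net for the distance $Q(C\Delta C')$ of cardinality at most $\exp(KL(1/\delta))$ (ibid., Lemma 2.7).

(F3) For a class of VC dimension at most $v$ there is a rule with the following property. From $m$ iid points of any law $Q$, labeled by membership in a set $G$ of the class, it produces a set $\hat G$ with $EQ(G\Delta\hat G)\le2v/m$ (Haussler, Littlestone and Warmuth, 1994).

(F4) A sum of independent centered variables bounded by 1, with total variance $s^2$, exceeds $xs$ with probability at least $\exp(-(1+o(1))x^2/2)$, uniformly as $x\to\infty$ and $x/s\to0$ (Stout, 1974, Theorem 5.2.2).

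The next lemma adapts the shallow packing argument of Mustafa (2016), which builds on Haussler (1995), to time-ordered pairs.

**LEMMA 3.4.** *For $0<\eta<1$ there is $K_\eta=K_\eta(\mathscr D)$ such that, for all $N$ and $0<\alpha\le1$, the set*

$$I:=\{(C,n):C\in\mathscr D,\ n\le N,\ s_n^2(C)\le N\alpha\}$$

*has a subset $I_0$ with $|I_0|\le K_\eta\alpha^{-d(\mathscr D)-\eta}$ and the following property. For each $(C,n)\in I$, some $(C',n')\in I_0$ satisfies $\operatorname{var}(S_n(C)-S_{n'}(C'))\le2N\eta\alpha$.*

PROOF. Put

$$Q:=N^{-1}\sum_{i\le N}\delta_i\otimes P_{(i)}\otimes P_{(i)},\qquad G(C,n):=\{(i,x,y):i\le n,\ x\in C,\ y\notin C\}.$$

These sets have VC dimension at most some $v=v(\mathscr D)\ge1$, and $Q(G(C,n))=s_n^2(C)/N$. The identity $\operatorname{var}Y=\frac12E(Y-Y')^2$, with $Y'$ an independent copy of $Y$, gives

$$\operatorname{var}(S_n(C)-S_{n'}(C'))\le2N\,Q(G(C,n)\Delta G(C',n')).$$

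Let $I_0\subset I$ be maximal subject to its sets $G$ being at mutual $Q$-distance at least $\eta\alpha$. It remains to count $I_0$.

Draw $m:=\lceil16v/(\eta\alpha)\rceil$ points from $Q$, and let $r:=\lceil136v/\eta\rceil$. Fix $(C,n)\in I_0$. By (F3) and Markov's inequality, $Q(G\Delta\hat G)<\eta\alpha/2$ with probability at least $3/4$. The number of sample points $(i,x,y)$ such that $i\le n$ and $C$ crosses $(x,y)$ has mean at most $2\alpha m\le34v/\eta$. So it is at most $r$ with probability at least $3/4$.

Hence, for some sample, at least half of $I_0$ has both properties. By the first property, these members give distinct labelings of the sample. Order the sample by $i$. By the second, each labeling is determined by an $r$-pattern and by the number of crossings with $i\le n$. Thus $|I_0|\le2(r+1)N_r(m,\mathscr D)$. Since $r$ does not depend on $\alpha$, the lemma follows. □

**PROPOSITION 3.5.** (i) *For $\theta,\epsilon>0$, almost surely, for all large $n$ and all $C\in\mathscr D$,*

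$$S_n(C)^2\le2(1+\theta d(\mathscr D)+\epsilon)\,\max\{s_n^2(C),\,n(Ln)^{-\theta}\}\,LLn.$$

(ii) *For $0<\beta<1$, almost surely, every $C\in\mathscr D$ with $\beta(C)<\beta$ has $\Lambda(C)\ge(1-\beta)^{1/2}$.*

PROOF. (i) Fix a small $\eta$. Put $N:=2^k$ and $\gamma:=1+\theta(d(\mathscr D)+\eta)+\eta$. Consider the $O(Lk)$ levels $\alpha=(1+\eta)^{-j}$ in $[(LN)^{-\theta}/2,\,1]$. At each level, Lemma 3.4 gives $|I_0|=O(k^{\theta(d(\mathscr D)+\eta)})$. For each member of $I_0$, Bernstein's inequality gives

$$\mathbb P[|S_n(C)|>(2\gamma N\alpha Lk)^{1/2}]\le k^{-\gamma+o(1)}.$$

The sum over members, levels and $k$ is finite. Apply also (F1) with $\delta=2\eta\alpha$ and $u=2Lk$. By Borel–Cantelli, for large $k$ and at every level,

$$\sup_I|S_n(C)|\le\big((2\gamma)^{1/2}+K'\eta^{1/2}\big)(N\alpha Lk)^{1/2},$$

where $K'$ depends only on $\mathscr D$ and $\theta$. For $N/2<n\le N$, use the least level with $N\alpha\ge\max\{s_n^2(C),n(Ln)^{-\theta}\}$. Since $LLn\sim Lk$, taking $\eta$ small proves (i).

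(ii) Fix $0<c<(1-\beta)^{1/2}$. Put $N:=4^k$, $h:=\exp(-(LN)^\beta)$ and $\bar P_{(n)}:=n^{-1}\sum_{i\le n}P_{(i)}$. Apply (F2), with radius $h^2/(k+1)$, to the average of the laws $\bar P_{(2^j)}$, $k\le j\le2k$. We obtain a net of size $\exp(O(k^\beta))$ in which each $C$ has a representative $C'$ with $\bar P_{(2^j)}(C\Delta C')\le h^2$ for all these $j$.

Use (F1) at each $2^j$, with $\delta=h^2$ and $u=k$. Almost surely, for large $k$, uniformly in $C$ and $2^k\le n\le N$,

$$|S_n(C)-S_n(C')|=O(h(nk)^{1/2}+k),\qquad |s_n^2(C)-s_n^2(C')|\le2nh^2.\tag{3.1}$$

Consider a net point $C'$ with $s_N^2(C')\ge3^k$. For $0\le l\le k\log(3/2)/\log k$, let $n_l$ be the first $n$ with $s_n^2(C')\ge2^kk^l$. These times lie in $[2^k,N]$. The increments $S_{n_l}(C')-S_{n_{l-1}}(C')$ are independent, with variances $(1+o(1))2^kk^l$. By (F4), the probability that none exceeds $c(2s_{n_l}^2(C')Lk)^{1/2}$ is at most

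$$\exp(-k^{1-c^2-o(1)}).$$

By Bernstein's inequality, the probability that $|S_{n_l}(C')|>k^{1/2}s_{n_l}(C')$ for some $l$ is $O(ke^{-k/3})$. Both bounds remain summable after multiplication by the size of the net. Since $k^{1/2}s_{n_{l-1}}(C')=O(s_{n_l}(C'))$, almost surely, for large $k$, each such $C'$ has an $l$ with

$$S_{n_l}(C')\ge(c-o(1))(2s_{n_l}^2(C')Lk)^{1/2}.$$

Now suppose $\beta(C)<\beta$. For large $k$ we have $s_n^2(C)\ge nh$ on $[2^k,N]$. The errors in (3.1) are then $o(s_n(C))$ and $o(s_n^2(C))$. Also $s_N^2(C')\ge3^k$, and $LLs_n^2(C)\sim Lk$ on this range. Hence $\Lambda(C)\ge c$. □

PROOF OF THEOREMS 2.1(i) AND 2.2(i). The assertions are asymptotic properties, since a summable change of $(p_i)$ alters $S_n$ and $s_n^2$ by bounded amounts. Fix the array $\xi$ and let $A$ be the set of its points. Given $\xi$, the observations are independent with finitely supported laws $Q_i$.

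Apply Proposition 3.5, for all rational values of the parameters, to each piece of a countable cover of $\mathscr C|_A$ by VC classes. Part (ii) gives the lower bounds. For the upper bound in (2.1), use part (i) and covers with $\sup_kd(\mathscr D_k)\le D(\mathscr C)+1/q$, $q\ge1$. Here we use that $\theta(C)<\theta$ implies $s_n^2(C)\ge n(Ln)^{-\theta}$ eventually, and hence $LLs_n^2(C)\sim LLn$. Lemma 3.1 completes the proof. The covers need not depend measurably on $\xi$. □

PROOF OF THEOREM 2.1(ii). Choose a countable $A$ such that $\mathscr C|_A$ is not a countable union of classes with $d(\cdot)\le d$. Remove the constant traces and apply Lemma 3.2, obtaining sets $T_j$ with $d(T_j)>d$.

Reserve a set $B$ of *background* times with $|B\cap[1,n]|\sim n(Ln)^{-\theta}$. At these times use a fixed law on $A$ charging every point. This ensures $\theta(t)\le\theta$ for every nonconstant trace $t$. The remaining times are filled in consecutive finite stages, using the following claim.

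*Claim.* Given $j$, the earlier stages, $0<\epsilon<1/2$ and $0<\theta'<\theta$, the next stage can be chosen so that, with probability at least $1-2^{-j}$, some $t\in T_j$ and some time $n$ in the stage satisfy

$$S_n(t)>(1-2\epsilon)(1+\theta'd)^{1/2}(2s_n^2(t)LLs_n^2(t))^{1/2}.\tag{3.2}$$

To prove it, choose $r$ and $d'>d$ with $N_r(m,T_j)\ge m^{d'}$ for infinitely many $m$. All asymptotics below are along these $m$. Fix a maximizing list of pairs. At the cost of a constant factor, retain only patterns with one common length, again called $r\ge1$, and one common sequence of signs. Color the positions $1,\dots,m$ with $r$ colors, and retain the patterns whose $h$th crossing has color $h$ for every $h$. A random coloring shows that a fraction $r^{-r}$ can be kept.

View the patterns as the leaves of their prefix tree. Working upward one level at a time, group the nodes by the integer part of the binary logarithm of their number of children. Keep the group carrying the most leaves, and trim its nodes to equal degree. Each level costs a factor $O(\log m)$. We obtain a subtree whose nodes of depth $h-1$ each have $b_h$ children, with $\prod_hb_h\ge m^d$. Choose one trace in $T_j$ for each leaf.

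Put

$$\ell:=m^{1/\theta'},\qquad w_h:=\frac{\log b_h}{\log\ell}+\frac1r,\qquad w:=\sum_{h\le r}w_h\ge1+\theta'd.$$

Note that $1/r\le w_h\le1+\theta$. The stage consists of episodes $l=1,\dots,\lfloor\ell/(2\log m)\rfloor$. Let $u_l:=\lceil e^\ell\rceil m^{2l}$. In episode $l$, go through the list in order. For each pair, of color $h$ say, make a run of $\lceil w_hu_l\rceil$ independent observations uniform on its two points.

Call a run of color $h$ successful if it contributes at least

$$\tfrac12(1-\epsilon)w_h(2u_l\log\ell)^{1/2}$$

to the sum of a set crossing that pair with the $h$th common sign. By (F4) this has probability at least $\ell^{-(1-\epsilon)^2w_h-o(1)}$. So among the $b_h$ children of a given node, some run is successful with probability at least $\ell^{-(1-\epsilon)^2/r-o(1)}$.

Runs of different colors are independent. Descending the tree greedily, we therefore find a leaf with all $r$ runs successful with probability at least $\ell^{-(1-\epsilon)^2-o(1)}$. There are $\ell^{1-o(1)}$ independent episodes, so with probability tending to 1 some episode has such a leaf.

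For a leaf trace $t$ and an episode $l$, let $n$ be the time at which the run for its $r$th crossing ends. The other runs of the episode up to time $n$ contribute nothing to $S_n(t)$ or $s_n^2(t)$. We have $n=O(mu_l)$. The remaining observations up to time $n$ belong to earlier stages, earlier episodes or the background, and their number is

$$O(u_l/m)+O(mu_l\ell^{-\theta})=o(u_l).$$

There are $\ell^{O(1)}$ choices of $(t,l)$. By Hoeffding's inequality, with probability tending to 1, these observations contribute $o((u_l\log\ell)^{1/2})$ to $S_n(t)$ for all choices. Finally, $4s_n^2(t)\sim wu_l$ and $LLs_n^2(t)\sim\log\ell$. For a successful leaf, the ratio in (1.1) is thus at least $(1-\epsilon)w^{1/2}-o(1)$. This proves the claim.

Apply the claim for $j=1,2,\dots$, with $\epsilon\to0$ and $\theta'\to\theta$. Almost surely (3.2) occurs in all late stages. Both $S_n(t)$ and $s_n^2(t)$ are continuous in $t\in\{0,1\}^A$. Hence the sets

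$$O_q:=\bigcup_{n\ge q}\big\{t:S_n(t)>((1+d\theta)^{1/2}-1/q)(2s_n^2(t)LLs_n^2(t))^{1/2}\big\}$$

are open, and each meets every $T_j$. Lemma 3.2 gives the required set. □

PROOF OF THEOREM 2.2(ii). Apply Lemma 3.3 with $b_k:=\lceil\exp(2^{\beta k})\rceil$. Put $u_0:=0$ and $u_k:=2^{2^k}$ for $k\ge1$. Stage $k$ consists of rounds $u_{k-1}+1,\dots,u_k$. In each round, for each node $w$ of depth $k$, make one observation uniform on $\{x_w,y_w\}$.

After $u$ rounds, $s_n^2(C_z)=u/4$ and $2S_n(C_z)$ is a sum of $u$ signs. The signs in stage $k$ are those of the node of $z$ at depth $k$. During that stage $\log(n/s_n^2(C_z))=O(2^{\beta k})$ and $n\ge u_{k-1}$. So $\beta(C_z)\le\beta$ for every $z$.

For a node of depth $k$, let $U(u)$ be the sum of its signs through round $u$. Call the node *$c$-good* if $U(u_k)\le0$ and

$$U(u)\le c(2uk\log2)^{1/2}\qquad(u_{k-1}<u\le u_k).$$

Fix $c>c_1>(1-\beta)^{1/2}$. Cover this range by $O(2^k)$ intervals whose endpoints have ratio at most $c^2/c_1^2$. By the maximal form of Hoeffding's inequality, the bound fails on a given interval with probability at most $2^{-c_1^2k}$. All the conditions are decreasing events in the signs. Harris's inequality therefore shows that a node is $c$-good with probability at least $\frac12\exp(-O(2^{(1-c_1^2)k}))$. As $1-c_1^2<\beta$, the probability that none of $b_k$ given nodes is $c$-good is summable in $k$.

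Build $z$ by choosing at each stage a child that is $c$-good for the least $c\ge0$, or any child if none qualifies. The parent is independent of the signs of that stage. So, for each $c>(1-\beta)^{1/2}$, the chosen nodes are a.s. eventually $c$-good. The values of $S_n(C_z)$ at the ends of the stages are then bounded above. Since $LLu\sim k\log2$ throughout stage $k$, we get $\Lambda(C_z)\le c$. □

PROOF OF THEOREM 2.3. Assume (a). On each VC piece, let $\theta,\epsilon\to0$ in Proposition 3.5(i), and then use Lemma 3.1. For every independent sequence we obtain, simultaneously,

$$\limsup_n\frac{|S_n(C)|}{(2nLLn)^{1/2}}\le\limsup_n\frac{s_n(C)}{n^{1/2}},\qquad\text{and}\qquad\Lambda(C)\le1\ \text{ if }\theta(C)=0.$$

With Theorem 2.2(i), this gives (b)–(e).

If (a) fails on $A$, Lemma 3.2 gives classes $T_j\subset\mathscr C|_A$, none of them VC. To refute (b), take $n_j\ge j\sum_{l<j}n_l$ and $2n_j$ points shattered by $T_j$. Split these points into pairs, and let stage $j$ consist of one uniform observation on each pair. Whatever the outcome, some $t\in T_j$ contains exactly the observed point of each pair. For large $j$ it satisfies $S_n(t)>n/3$ at the end of the stage. Apply Lemma 3.2 to $O_q:=\bigcup_{n\ge q}\{t:S_n(t)>n/3\}$.

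For the remaining statements we use a mixture of laws on shattered sets, as in Durst and Dudley (1981). Let $r_n=o(n)$ be given, and let $\pi_j$ be probabilities proportional to $2^{-j^2}$. Then $\sum_{l>j}\pi_l\le4^{-j}\pi_j$. Recursively choose increasing $n_j$, and sets $A_j$ of $2n_j$ points shattered by $T_j$, so that

$$n_j^{1/2}+\sum_{l<j}(n_j|A_l|)^{1/2}\le4^{-j}n_j\pi_j,\qquad jr_{n_j}<n_j\pi_j/4.$$

Generate each observation independently by choosing component $l$ with probability $\pi_l$ and then a uniform point of $A_l$.

At time $n=n_j$, choose $t\in T_j$ whose trace on $A_j$ is the set of points drawn from component $j$. Split $S_n(t)$ by component.

- If component $j$ was used $M$ times, it contributes at least $M-n\pi_j/2$, and $E|M-n\pi_j|\le n^{1/2}$.
- For $l<j$, the supremum over all traces of the absolute contribution has mean at most $(n|A_l|)^{1/2}$.
- The components $l>j$ together contribute at least $-4^{-j}n\pi_j$.

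By Markov's inequality and Borel–Cantelli, a.s. $S_{n_j}(t)\ge n_j\pi_j/4>jr_{n_j}$ for all large $j$. Lemma 3.2, with $O_q:=\bigcup_{n\ge q}\{t:S_n(t)>qr_n\}$, gives $C$ with $\limsup S_n(C)/r_n=\infty$. The law is discrete, so this forces $\sigma(C)>0$ and hence $\theta(C)=0$. Thus (e) fails, and the choice $r_n=(nLLn)^{1/2}$ refutes (c) and (d). □

PROOF OF THEOREM 2.4. (a)⇒(b). Fix the labeled tree $\xi$. Its labels form a countable set, on which $\mathscr C$ has countably many traces. For each trace, $1_C(X_i)$ is adapted to the filtration of $\tau$ and has conditional mean $Q_i(C)$. A martingale law therefore holds $\tau$-a.s. for all traces, and Lemma 3.1 applies.

(a)⇒(e). Write $z\sim z'$ if $\sum_iP_{(i)}(C_z\Delta C_{z'})<\infty$. This is a Borel equivalence relation on the parameter space. If it had uncountably many classes, the theorem of Silver (1980) would give a Cantor set of inequivalent parameters. Let $\lambda$ be an atomless law on that set. By the second Borel–Cantelli lemma and Fubini's theorem, for almost every sample, $\lambda\otimes\lambda$-almost every pair of parameters gives different traces on the sample. This is impossible when there are only countably many traces.

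Take $\mathscr C_0$ to contain one representative of each class. The class $\{C\Delta C':C,C'\in\mathscr C\}$ is Suslin and thin. By (a)⇒(b), it satisfies the first Borel–Cantelli lemma simultaneously. This proves (e).

(e)⇒(d). For $C,C'$ as in (e), the differences $S_n(C)-S_n(C')$ and $s_n^2(C)-s_n^2(C')$ are bounded. Apply Kolmogorov's LIL to each member of $\mathscr C_0$.

Theorem 2.2(ii) gives (d)⇒(a), and (b)⇒(c) is immediate.

(c)⇒(a). If $\mathscr C$ is not thin, apply Lemma 3.3 to the binary tree. Starting at the root, when at node $w$ make an observation uniform on $\{x_{w0},y_{w0}\}$. Move to $w0$ if the result is $x_{w0}$, and to $w1$ otherwise. For the resulting branch $z$, the increment of $S_n(C_z)$ is $1/2$ in the first case and $0$ in the second. So $S_n(C_z)/n\to1/4$ a.s.

Finally, singletons have $d=0$, so thin classes have $D=0$. If $\mathscr C|_A$ is uncountable, any countable cover has an infinite piece $\mathscr D$. Run the inductive step of Lemma 3.3 with a single parent, taking for $t_u$ a limit point of $\mathscr D$ in $\{0,1\}^A$ and choosing each $t_{u,j}$ in $\mathscr D$. This gives $N_1(m,\mathscr D)\ge m$ for every $m$, so $D(\mathscr C)\ge1$. □

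For the last theorem, let either $a_n=n$ and $\kappa=0$, or $a_n=(2nLLn)^{1/2}$ and $\kappa=1$. For a bounded sequence $t$, put

$$\|t\|^2:=\limsup_n n^{-1}\sum_{i\le n}t_i^2,\qquad W(t):=\limsup_n a_n^{-1}\Big|\sum_{i\le n}\varepsilon_it_i\Big|.$$

From now on $K$ denotes a universal constant.

**LEMMA 3.6.** *Let $T\subset[-2,2]^{\mathbb N}$ be analytic.*

(i) *If $T$ is $(a_n)$-negligible, then a.s. $W(t)\le K\kappa\|t\|$ for all $t\in T$.*

(ii) *If $\eta>0$ and a.s. $W(t)\le\eta$ for all $t\in T$, then $T$ is a countable union of sets $T'$ with $\limsup R_n(T')/a_n\le5\eta$.*

PROOF. (i) Take a piece with $\limsup R_n/a_n\le\eta$. For rational $q>0$ and an integer $n_0$, let $T'$ consist of its members with $\sum_{i\le n}t_i^2\le q^2n$ for all $n\ge n_0$. Lévy's inequality and concentration for Rademacher sums (Ledoux and Talagrand, 1991, Theorem 4.7) give, for $n\ge n_0$,

$$\mathbb P\Big[\max_{m\le n}\sup_{T'}\Big|\sum_{i\le m}\varepsilon_it_i\Big|>2R_n(T')+x\Big]\le8\exp(-x^2/(8q^2n)).$$

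Take $n=2^k$ and $x=4q(nLk)^{1/2}$. By Borel–Cantelli, a.s. $W\le4\eta+K\kappa q$ on $T'$. Now let $\eta\downarrow0$ and $q\downarrow\|t\|$ through rationals.

(ii) Otherwise Lemma 3.2 gives sets $T_j$ with $\limsup R_n(T_j)/a_n>5\eta$. By the Kahane and Paley–Zygmund inequalities, $\sup_{T_j}|\sum_{i\le n}\varepsilon_it_i|\ge R_n(T_j)/2$ with probability bounded away from zero. The zero–one law then gives

$$\limsup_n a_n^{-1}\sup_{T_j}\Big|\sum_{i\le n}\varepsilon_it_i\Big|\ge5\eta/2\quad\text{a.s.}$$

Lemma 3.2, with $O_q:=\bigcup_{n\ge q}\{t:|\sum_{i\le n}\varepsilon_it_i|>2\eta a_n\}$, produces $t\in T$ with $W(t)\ge2\eta$. This is a contradiction. □

PROOF OF THEOREM 2.5. *Necessity.* Fix $\eta>0$. Since $L^2(P)$ is separable, $\mathscr F$ is covered by countably many sets $\{f\in\mathscr F:\|f-g\|_2<\eta\}$ with $g\in\mathscr F$. Take the signs independent of the data. The observations with $\varepsilon_i=1$ form an iid sequence, as do those with $\varepsilon_i=-1$. Write $S^\pm$ for their centered sums, and $n_\pm$ for their numbers up to time $n$. Then

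$$\sum_{i\le n}\varepsilon_ih(X_i)=S^+_{n_+}(h)-S^-_{n_-}(h)+Ph\sum_{i\le n}\varepsilon_i.$$

The assumed simultaneous law gives $W((h(X_i))_i)\le3\eta$ for all $h=f-g$ arising from a given piece. By Fubini's theorem, Lemma 3.6(ii) applies to the trace of these functions for almost every sample. Adding back $g$ changes $R_n$ by at most $n^{1/2}=o(a_n)$. Letting $\eta\to0$ along a sequence shows that $T$ is a.s. negligible.

*Sufficiency.* Let $\mathscr H:=\{f-g:f,g\in\mathscr F\cup\{0\}\}$, and let $(X_i')$ be an independent copy of the sample. Sums and differences of negligible sets are negligible. So Lemma 3.6(i) applies a.s. to the sequences $(h(X_i)-h(X_i'))_i$, $h\in\mathscr H$. Exchanging $X_i$ and $X_i'$ whenever $\varepsilon_i=-1$ preserves the joint law. Hence, simultaneously over $\mathscr H$,

$$\limsup_n a_n^{-1}\Big|\sum_{i\le n}(h(X_i)-h(X_i'))\Big|\le K\kappa\big(\|(h(X_i))_i\|+\|(h(X_i'))_i\|\big).$$

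If $h$ is a Borel choice depending only on $(X_i)$, the ordinary strong law and LIL apply to $(h(X_i'))$. By the selection remark at the start of this section, it follows that, simultaneously,

$$\limsup_n|S_n(h)|/a_n\le K\kappa\big(\|(h(X_i))_i\|+\|h\|_2\big).\tag{3.3}$$

With $\kappa=0$, this proves sufficiency in (i).

In case (ii), the contraction principle shows that $\{h^2:h\in\mathscr H\}$ has a.s. $(n)$-negligible trace. By (i), $\|(h(X_i))_i\|=\|h\|_2$ simultaneously. The Hartman–Wintner law holds simultaneously for differences of members of a countable $L^2(P)$-dense subset of $\mathscr F\cup\{0\}$. By (3.3) it extends to all of $\mathscr H$.

*Packing dimension.* For $T'\subset\{0,1\}^{\mathbb N}$ we have $R_n(T')\le(2n\log(2\Delta_n(T')))^{1/2}$. Conversely, suppose $\Delta_n(T')\ge2^{\delta n}$. By Sauer's lemma, $T'$ shatters at least $c(\delta)n$ of the first $n$ coordinates, with $c(\delta)>0$, and so $R_n(T')\ge c(\delta)n/2$. Thus $(n)$-negligibility is equivalent to packing dimension zero. □
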